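\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,cite}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\II}{\mathbf{1}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ex}{\operatorname{ex}}

\begin{document}
\title{Path expansion and a Lambert law\\ for the bulk spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper is about the matrix $B^{(\ell)}$ that counts self-avoiding paths of length $\ell$ in a sparse random graph with $n$ nodes and mean degree $\alpha>1$. Massouli\'e~\cite{Mas} introduced it to detect communities in the stochastic block model. He proved that for logarithmic $\ell$ it is {\em weakly Ramanujan}: all but two of its eigenvalues are at most $n^{\epsilon}\alpha^{\ell/2}$ in modulus. Later work sharpened this bound. We ask where the $n-2$ eigenvalues actually lie.

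On a regular tree, typical spectral values have the Ramanujan order $\alpha^{\ell/2}$. We show that in the block model, and in particular in the Erd\H{o}s-R\'enyi graph, almost no eigenvalue does. Most are exponentially smaller in $\ell$, and the matrix is effectively of rank $n/\ell$. The eigenvalues that carry it have order $\sqrt{\ell\alpha^{\ell}}$, and we find their limiting distribution in closed form. It is governed by Lambert's function and has edges at $\pm\sqrt{e\ell\alpha^{\ell}/(\alpha-1)}$. Further out lie about $n/\ell^3$ eigenvalues of order $\ell\alpha^{\ell/2}$, whose distribution we also determine.

The phenomenon is caused by irregularity. For $1\ll\ell\ll\log n$, the same Lambert law holds in supercritical random graphs with any bounded, non-constant degree distribution.
\end{abstract}

\section{Introduction}
\subsection{Background}
Spectral methods recover structure from the few eigenvalues of a matrix that stand apart from the rest, the {\em bulk}. For the adjacency matrix of a random graph with constant mean degree, high-degree nodes destroy this separation. Massouli\'e~\cite{Mas} restored it by {\em path expansion}, replacing the adjacency matrix with the matrix $B^{(\ell)}$ of self-avoiding path counts. He thereby proved the positive part of the threshold conjecture of Decelle et al.~\cite{DKMZ}. Mossel, Neeman and Sly~\cite{MNS} gave an independent proof, and Bordenave, Lelarge and Massouli\'e~\cite{BLM} gave one based on the non-backtracking matrix.

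What is known about the bulk of $B^{(\ell)}$ concerns its extreme eigenvalue. When $\ell$ is a small multiple of $\log n$ and the mean degree is $\alpha$, the leading eigenvalue is about $\alpha^{\ell}$, and the bulk is bounded in~\cite{Mas} by $n^{\epsilon}\alpha^{\ell/2}$. In Stephan and Massouli\'e~\cite{SM} and Abbe et al.~\cite{ABRS} the factor $n^{\epsilon}$ becomes a power of $\log n$. For powers of regular graphs a factor of order $\ell$ is unavoidable~\cite{ABRS,AR}. These results do not say how many eigenvalues have any given size.

That question is easy in the regular case. On the $(\alpha+1)$-regular tree $B^{(\ell)}$ is a polynomial in the adjacency operator, which sends the spectral value $2\sqrt{\alpha}\cos\theta$ to
\begin{equation}\label{regular}
\alpha^{\ell/2}\,\frac{\sin(\ell+1)\theta-\alpha^{-1}\sin(\ell-1)\theta}{\sin\theta}.
\end{equation}
Typical values thus have order $\alpha^{\ell/2}$. See Arizmendi and Gaxiola~\cite{AG} for random regular graphs and fixed $\ell$.

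In an irregular graph the matrices $B^{(m)}$ do not commute, and there is no such formula. Even for $\ell=1$ the limiting spectrum of the Erd\H{o}s-R\'enyi graph is known only through recursions~\cite{BG,Bor}. For the non-backtracking matrix, a cavity computation of Saade, Krzakala and Zdeborov\'a~\cite{SKZ} predicts eigenvalues spread inside the disc of radius $\sqrt{\alpha}$, and McKenzie~\cite{McK} has proved an Alon--Boppana bound at that radius. That matrix is not normal, so its eigenvalues do not directly give those of $B^{(\ell)}$. We know of no earlier limit law for $B^{(\ell)}$ on irregular graphs of constant mean degree with $\ell\to\infty$. It turns out that long paths make the problem exactly solvable.

\subsection{Main results}
We use the model of~\cite{Mas}. The $n$ nodes carry i.i.d.\ uniform spins $\sigma_i\in\{-1,+1\}$. Given the spins, edges are independent, with probability $a/n$ between equal spins and $b/n$ between opposite ones. Put $\alpha=(a+b)/2$ and $\beta=(a-b)/2$. We only assume $a,b\ge0$ and $\alpha>1$, so the Erd\H{o}s-R\'enyi case $a=b$ is included. The entry $B^{(\ell)}_{ij}$ is the number of self-avoiding paths of length $\ell$ from $i$ to $j$, and $\lambda_1,\ldots,\lambda_n$ are the eigenvalues of $B^{(\ell)}$ in order of decreasing modulus. The length $\ell=\ell(n)$ satisfies
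\begin{equation}\label{cond}
\ell\to\infty,\qquad \ell\le c\log n\quad\hbox{for a constant $c$ with } c\log\alpha<2.
\end{equation}
This contains the range $c\log\alpha<1/4$ of~\cite{Mas}. For $v\in(0,\pi)$ let
\begin{equation}\label{phipsi}
\phi(v)=\frac{\sin v}{v}\,e^{v\cot v},\qquad \psi(v)=\frac{v\,(1-v\cot v)}{2\pi}.
\end{equation}
The function $\phi$ decreases from $e$ to $0$, and $\psi$ increases from $0$ to $\infty$. Our main theorem reads as follows.

\begin{theorem}\label{th_main}
Assume (\ref{cond}) and put $\gamma=1/(\alpha-1)$. For each $v\in(0,\pi)$ and each sign,
\begin{equation}\label{lambert}
\frac{\gamma\ell}{n}\,\Big|\Big\{i:\ \pm\lambda_i\ge\sqrt{\phi(v)\,\gamma\ell\,\alpha^{\ell}}\Big\}\Big|\longrightarrow\psi(v)\qquad\hbox{in probability.}
\end{equation}
\end{theorem}

We call (\ref{lambert}) the {\em Lambert law}, because its even moments $p^{p-1}/p!$ are, up to sign, the Taylor coefficients of Lambert's function. It does not involve $\beta$, and $\alpha$ enters only through the scaling. It describes a fraction of order $1/\ell$ of the spectrum. The next theorem describes what lies below and above.

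\begin{theorem}\label{th_scales}
Assume (\ref{cond}).

(i) If $r\ell/n\to\infty$, then $\sum_{i>r}\lambda_i^2=o(n\alpha^{\ell})$ in probability. In particular the empirical spectral distribution of $\alpha^{-\ell/2}B^{(\ell)}$ converges to the point mass at $0$.

(ii) Suppose $c\log\alpha<1$. For every $\epsilon>0$ there is $\delta>0$ such that, with high probability, $|\lambda_i|\le\alpha^{(1/2-\delta)\ell}$ for all $i\ge\epsilon n$.

(iii) For every $y>0$, in probability,
$$
\frac{\ell^3}{n}\,\big|\{i:\ |\lambda_i|\ge y\,\ell\,\alpha^{\ell/2}\}\big|\longrightarrow\frac4\pi\int_0^{\infty}u^2\,\II_{|\sin u|\ge yu}\,du.
$$
\end{theorem}

The quantity $n\alpha^{\ell}$ in (i) is asymptotically the expected sum of the entries of $B^{(\ell)}$. For $\ell\sim c\log n$, part (ii) says that most eigenvalues lie below the Ramanujan scale by a power of $n$.

To see why the behaviour differs so much from (\ref{regular}), fix a probability distribution $(p_j)$ on a finite set of positive integers, with mean $d$. Let $\xi$ have law $\PP(\xi=j-1)=jp_j/d$, and now set
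\begin{equation}\label{kappa}
\alpha=\EE\xi,\qquad \kappa_j=\alpha^{1-j}\,\EE[\xi(\xi-1)\cdots(\xi-j+2)]\quad(j\ge1),
\end{equation}
\begin{equation}\label{gamma}
\gamma=\kappa_4+\kappa_3^2\Big(\frac1{\alpha-1}-1\Big).
\end{equation}
For Poisson $\xi$ these formulas would give $\kappa_j=1$ and $\gamma=1/(\alpha-1)$, as before.

\begin{theorem}\label{th_degrees}
Suppose $\alpha>1$. Then $\gamma\ge0$, with equality if and only if $(p_j)$ is a point mass. If $\gamma>0$, take a uniform simple graph with a prescribed degree sequence having $np_j+O(1)$ nodes of each degree $j$ in the support of $(p_j)$, and no others. If $\ell\to\infty$ and $\ell=o(\log n)$, then (\ref{lambert}) holds with $n$ replaced by $nd/\alpha$.
\end{theorem}

The limiting measure has appeared in free probability. Sakuma and Yoshida~\cite{SY} obtain the numbers $p^{p-1}/p!$ as the free cumulants of a limit of long products of free positive operators, and the parametrization by $\phi$ is used by Dykema and Haagerup~\cite{DH}. The contrast between the scales $\sqrt{e\ell}$ and $\ell$ recalls that between the strong Haagerup inequality of Kemp and Speicher~\cite{KS} and the ordinary one. Here all steps of a path use the same sparse graph, and our proof uses no freeness.

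\subsection{Paper organization}
Section~\ref{sec:structure} reduces Theorem~\ref{th_main} to a global statement and a local one. Section~\ref{sec:global} proves the global statement, which expresses traces as sums over trees. Section~\ref{sec:local} proves the local one, which evaluates these sums and is the core of the argument. Section~\ref{sec:concl} lists open questions. The Appendix contains the proofs of two lemmas and of Theorems~\ref{th_scales} and~\ref{th_degrees}.

\section{Proof structure}\label{sec:structure}
Let $\nu$ be the symmetric measure on $[-\sqrt e,\sqrt e]\setminus\{0\}$ defined by $\nu([\sqrt{\phi(v)},\infty))=\psi(v)$. It has infinite mass and no atoms. The following computation is known in equivalent forms~\cite{DH,SY}, and is repeated in the Appendix.

\begin{lemma}\label{lem_nu}
For every integer $p\ge1$ we have $\int x^{2p}\,d\nu=p^{p-1}/p!$. In particular $x^2\nu(dx)$ is a probability measure.
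\end{lemma}

For $k\ge2$, a {\em marked tree} is a finite tree $T$ with nodes $o_1,\ldots,o_k$, not necessarily distinct, which include all its leaves. We take marked trees up to isomorphism, and indices modulo $k$. Fix $\alpha>1$ and numbers $\kappa_j\ge0$ with $\kappa_0=\kappa_1=\kappa_2=1$. Put $\kappa(T)=\prod_{u\in T}\kappa_{\deg u}$ and
\begin{equation}\label{defM}
M(m_1,\ldots,m_k)=\sum_{T:\ d_T(o_j,o_{j+1})=m_j\ \forall j}\kappa(T)\,\alpha^{|E(T)|-(m_1+\cdots+m_k)/2}.
\end{equation}
Each edge of $T$ lies on at least two of the $k$ paths from $o_j$ to $o_{j+1}$, so the exponent is at most zero. Hence $M$ is bounded by a polynomial in the $m_j$. Note also that
\begin{equation}\label{ortho}
M(m,m')=\II_{m=m'}.
\end{equation}

Consider a sequence of families $(Y_m)_{\ell/2\le m\le2\ell}$ of random real symmetric matrices, with $\ell\to\infty$. We say that they have {\em tree moments} with normalization $N$ if, for all fixed $k\ge2$ and $K$,
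\begin{equation}\label{treemom}
\ell^K\max_{m_1,\ldots,m_k}\Big|\frac1N\Tr(Y_{m_1}\cdots Y_{m_k})-M(m_1,\ldots,m_k)\Big|\longrightarrow0\quad\hbox{in probability.}
\end{equation}
Suppose that $\gamma$, given by (\ref{gamma}), is positive. To a symmetric matrix $Y$ we attach the measure
$$
\nu_Y=\frac{\gamma\ell}{N}\sum_i\delta_{\lambda_i(Y)/\sqrt{\gamma\ell}}.
$$
We write $\|\cdot\|_F$ for the Frobenius norm. The general form of our result is the following.

\begin{theorem}\label{th_general}
Let $(Y_m)$ have tree moments, with $\gamma>0$. Let $Y$ be symmetric with $\|Y-Y_{\ell}\|_F^2/N\to0$ in probability. Then $x^2\nu_Y(dx)$ converges weakly, in probability, to $x^2\nu(dx)$.
\end{theorem}

The global analysis places the block model in this setting.

\begin{theorem}\label{th_global}
In the block model under (\ref{cond}), there are matrices $(Y_m)$ having tree moments with $\kappa\equiv1$ and $N=n$, and a symmetric matrix $Y$, such that for some $\epsilon>0$
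$$
\operatorname{rank}\big(\alpha^{-\ell/2}B^{(\ell)}-Y\big)\le4\ell,\qquad\EE\|Y-Y_{\ell}\|_F^2=O(n^{1-\epsilon}).
$$
\end{theorem}

These two statements imply Theorem~\ref{th_main}. Indeed they give $\nu_Y([x,\infty))\to\nu([x,\infty))$ for $x>0$, and likewise on the negative side. By interlacing, passing from $Y$ to $\alpha^{-\ell/2}B^{(\ell)}$ changes the number of eigenvalues in a half-line by at most $4\ell=o(n/\ell)$.

Theorem~\ref{th_general} cannot be proved by computing the moments of $\nu_{Y_\ell}$. The eigenvalues of Theorem~\ref{th_scales}(iii) make the sixth moment diverge. We remove them by mixing paths of nearby lengths. Call $f$ a {\em filter} if it is smooth, even and $2\pi$-periodic, takes values in $[0,1]$, and vanishes in a neighborhood of $\pi\ZZ$. Put
\begin{equation}\label{omega}
\hat f(r)=\int_{-\pi}^{\pi}f(\theta)e^{-\ii r\theta}\frac{d\theta}{2\pi},\qquad\omega_m=e^{1-m/\ell}\hat f(\ell-m)\quad(m\ge0).
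\end{equation}
The $\omega_m$ are real. In the regular case, replacing $Y_{\ell}$ by $\sum\omega_mY_m$ essentially multiplies (\ref{regular}) by $f(\theta)$, which removes the large values near $\sin\theta=0$. An irregular graph has no spectral variable $\theta$, but the local analysis shows that the same combination still works.

\begin{theorem}\label{th_local}
For every filter $f$ and every $k\ge2$, as $\ell\to\infty$,
$$
\ell^{1-k/2}\sum_{m_1,\ldots,m_k\ge0}\omega_{m_1}\cdots\omega_{m_k}M(m_1,\ldots,m_k)\longrightarrow
\begin{cases}
\displaystyle\gamma^{p-1}\,\frac{p^{p-1}}{p!}\int_{-\pi}^{\pi}f^k\,\frac{d\theta}{2\pi}&\hbox{if }k=2p,\\[2mm]
0&\hbox{if $k$ is odd.}
\end{cases}
$$
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th_general}]
Fix a filter $f$ and let $Z=\sum_{\ell/2\le m\le2\ell}\omega_mY_m$. The coefficients $\hat f(r)$ decay faster than any power, and $M$ grows polynomially. So restricting the sum in Theorem~\ref{th_local} to $\ell/2\le m_j\le2\ell$ changes it by $o(1)$. Since $\sum|\omega_m|=O(1)$, property (\ref{treemom}) and Lemma~\ref{lem_nu} give, for every $k\ge2$,
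$$
\int x^k\,d\nu_Z=(\gamma\ell)^{1-k/2}\,\frac1N\Tr Z^k\longrightarrow\int x^k\,d\nu^f
$$
in probability, where $\nu^f$ is the image of $\nu(dx)\,d\theta/2\pi$ under $(x,\theta)\mapsto f(\theta)x$. The measure $x^2\nu^f$ is finite and compactly supported, so $x^2\nu_Z\to x^2\nu^f$ weakly in probability.

Let $h$ be $1$-Lipschitz and vanish near $0$. Then $h(x)^2/x^2$ is bounded and continuous, so $\|h\|_{L^2(\nu_Z)}\to\|h\|_{L^2(\nu^f)}$. List the eigenvalues of $Y$ and of $Z$ in increasing order. The Hoffman--Wielandt inequality~\cite{Bha} gives
$$
\big|\,\|h\|_{L^2(\nu_Y)}-\|h\|_{L^2(\nu_Z)}\big|^2\le\frac{\gamma\ell}{N}\sum_i\frac{(\lambda_i(Y)-\lambda_i(Z))^2}{\gamma\ell}\le\frac{\|Y-Z\|_F^2}{N}.
$$
The factors $\gamma\ell$ cancel, so closeness in Frobenius norm suffices even though only a fraction $1/\ell$ of the spectrum is being counted. By (\ref{treemom}), (\ref{ortho}) and Parseval's identity,
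$$
\frac{\|Y_{\ell}-Z\|_F^2}{N}=\sum_m(\omega_m-\II_{m=\ell})^2+o(1)\longrightarrow\tau^2:=\int_{-\pi}^{\pi}(1-f)^2\frac{d\theta}{2\pi}.
$$
Also $|\,\|h\|_{L^2(\nu^f)}-\|h\|_{L^2(\nu)}|\le\tau$, because $\int x^2d\nu=1$. Filters exist with $\tau$ arbitrarily small, so $\int h^2d\nu_Y\to\int h^2d\nu$ in probability.

Thus $x^2\nu_Y\to x^2\nu$ vaguely on $\RR\setminus\{0\}$. The total mass $\|Y\|_F^2/N$ tends to $1$, which is the mass of the limit. The convergence is therefore weak.
\end{proof}

\section{Matrix expansion and trace estimates}\label{sec:global}
This section proves Theorem~\ref{th_global}. The centered path matrices and the expansion (\ref{expansion}) below come from~\cite{Mas}. We need asymptotics of mixed traces, where~\cite{Mas} needs upper bounds.

Let $A$ be the adjacency matrix, and let $\bar A_{ij}=(\alpha+\beta\sigma_i\sigma_j)/n$ for all $i,j$. The matrix $\bar A$ has rank at most $2$ and entries in $[0,2\alpha/n]$. Off the diagonal it equals $\EE(A|\sigma)$. Define
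$$
\Delta^{(m)}_{ij}=\sum_P\prod_{uv\in P}(A-\bar A)_{uv},\qquad Y_m=\alpha^{-m/2}\Delta^{(m)},
$$
where $P$ runs over the self-avoiding paths of length $m$ from $i$ to $j$ in the complete graph. Thus $\Delta^{(0)}=B^{(0)}=I$. Below, $2\le\ell=O(\log n)$, and $C$ denotes constants depending only on $k$ and $\alpha$.

A {\em configuration} is a $k$-tuple of oriented self-avoiding paths in the complete graph, of lengths between $0$ and $2\ell$, whose union $H$ is connected. Its {\em shape} is its class under permutations of the nodes. The {\em excess} $\ex(H)$ of a graph is the dimension of its cycle space, here $|E(H)|-|V(H)|+1$. The next lemma is proved in the Appendix.

\begin{lemma}\label{lem_shapes}
There are at most $\ell^{C(q+1)}$ shapes of excess $q$.
\end{lemma}

Give a configuration the weight $w$ obtained by multiplying, along each path, entries of $A$ or of $A-\bar A$. Given $\sigma$, the factors attached to one edge $uv$ have a product with mean at most $\bar A_{uv}$ in modulus. Bound $\bar A_{uv}$ by $2\alpha/n$ outside a spanning tree of $H$, and average the spins along the tree. A shape of excess $q$ contains at most $n^{|V(H)|}$ configurations, so
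\begin{equation}\label{shapebound}
\sum_{\hbox{\scriptsize configurations of the shape}}\EE\big|\EE(w|\sigma)\big|\le n\,\alpha^{|E(H)|}\,(2/n)^q.
\end{equation}

\begin{proposition}\label{prop_trace}
Take $\kappa\equiv1$. For fixed $k\ge2$, uniformly in $1\le m_j\le2\ell$,
$$
\EE\Big(\frac1n\Tr(Y_{m_1}\cdots Y_{m_k})-M(m_1,\ldots,m_k)\Big)^2=O(\ell^C/n).
$$
\end{proposition}

\begin{proof}
Put $L=\sum m_j$. The trace is $\alpha^{-L/2}$ times the sum of the centered weights of the closed configurations, those in which path $j$ has length $m_j$ and ends where path $j+1$ starts. A weight has mean zero unless every edge is used at least twice, which forces $|E(H)|\le L/2$. By Lemma~\ref{lem_shapes} and (\ref{shapebound}), the shapes of positive excess contribute at most $\sum_{q\ge1}\ell^{C(q+1)}(2/n)^q=O(\ell^{2C}/n)$ to the mean of the normalized trace.

The closed shapes of excess zero are exactly the marked trees in (\ref{defM}). In such a shape each edge is used $t$ times with $2\le t\le k$, and $\EE((A_{uv}-\bar A_{uv})^t|\sigma)=\bar A_{uv}(1+O(1/n))$. The shape contains $n^{|V(T)|}(1+O(\ell^2/n))$ configurations. It therefore contributes $\alpha^{|E(T)|-L/2}(1+O(\ell^2/n))$. So the mean is $M+O(\ell^C/n)$.

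For the variance, node-disjoint configurations have independent weights. Two intersecting configurations form a configuration of $2k$ paths, and $\EE(ww')$ vanishes unless it has at most $L$ edges. By (\ref{shapebound}) the sum of $|\EE(ww')|$ over intersecting pairs is $O(n\ell^C\alpha^L)$. The same bound holds for the sum of $|\EE w\,\EE w'|$, since for two given shapes a fraction $O(\ell^2/n)$ of the pairs intersect. Dividing by $n^2\alpha^L$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th_global}]
Property (\ref{treemom}) follows from Proposition~\ref{prop_trace} and a union bound over $O(\ell^k)$ tuples.

Along a path with edges $1,\ldots,\ell$ we have the telescoping identity
$$
\prod_{t\le\ell}A_t=\prod_{t\le\ell}(A-\bar A)_t+\sum_{s=0}^{\ell-1}\ \prod_{t\le s}(A-\bar A)_t\cdot\bar A_{s+1}\cdot\prod_{t>s+1}A_t.
$$
Summing over self-avoiding paths gives
\begin{equation}\label{expansion}
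B^{(\ell)}=\Delta^{(\ell)}+\sum_{s=0}^{\ell-1}\Delta^{(s)}\bar AB^{(\ell-1-s)}-\sum_{s=0}^{\ell-1}\Gamma^{s}.
\end{equation}
Here $\Gamma^s_{ij}$ collects the terms of $(\Delta^{(s)}\bar AB^{(\ell-1-s)})_{ij}$ in which the path leaving $i$ and the path reaching $j$ share a node.

Each term of $\|\Gamma^s\|_F^2$ is the product of two entries of $\bar A$ and the weight of four paths. The union of these paths is connected and has at most $2\ell$ edges. Lemma~\ref{lem_shapes} and (\ref{shapebound}) give $\EE\|\Gamma^s\|_F^2=O(\ell^C\alpha^{2\ell}/n)$. Let
$$
Y=Y_{\ell}-\tfrac12\alpha^{-\ell/2}\sum_s\big(\Gamma^s+(\Gamma^s)^{\top}\big).
$$
Then $\EE\|Y-Y_{\ell}\|_F^2=O(\ell^C\alpha^{\ell}/n)$, which is $O(n^{1-\epsilon})$ since $c\log\alpha<2$. The first sum in (\ref{expansion}) has rank at most $2\ell$, so its symmetrization has rank at most $4\ell$.
\end{proof}

\section{Local analysis: marked trees and quadrangulations}\label{sec:local}
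This section proves Theorem~\ref{th_local}. For $k=2$ the claim is that $\sum\omega_m^2\to\int f^2d\theta/2\pi$, which follows from Parseval's identity. So let $k\ge3$. We write the sum as an integral, show that only quadrangulations of a $k$-gon contribute to it, and then add up their contributions.

\subsection{Preliminaries}
Each edge of a marked tree splits the marks into two non-empty sets. Label the edge by
$$
J=\{j:\ \hbox{the edge separates $o_j$ from $o_{j+1}$}\}.
$$
This is a non-empty subset of $\{1,\ldots,k\}$ of even size, and it determines the split. Call a marked tree {\em reduced} if it has no unmarked node of degree $2$. A reduced tree has at most $2k-3$ edges. Every marked tree arises from a unique reduced tree by giving its edges positive integer lengths.

We use Buneman's splits-equivalence theorem~\cite[Theorem 3.1.4]{SS}. Two splits are {\em compatible} if some part of one is disjoint from some part of the other. The theorem states that taking the splits of the edges is a bijection from reduced trees to families of distinct, pairwise compatible splits. Deleting a split from the family contracts the corresponding edge. We thus identify a reduced tree $S$ with its set of labels.

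Draw $1,\ldots,k$ in order on a circle. A label of size two is a {\em chord}, that is, a side or a diagonal of the resulting polygon. The chord $\{i,j\}$ with $i<j$ separates $o_{i+1},\ldots,o_j$ from the other marks. So two chords are compatible exactly when they do not cross. Labels of size at least four are called {\em thick}.

Put $g(w)=w/(1-w)$. Summing over the edge lengths gives, for $|z_j|<1$,
\begin{equation}\label{genfun}
\sum_{m}M(m)\,z_1^{m_1}\cdots z_k^{m_k}=\sum_S\kappa(S)\prod_{J\in S}g(w_J),\qquad w_J=\alpha^{1-|J|/2}\prod_{j\in J}z_j.
\end{equation}
Take $z_j=e^{-1/\ell+\ii\theta_j}$. By (\ref{omega}), the sum in Theorem~\ref{th_local} equals the finite sum $\sum_S\kappa(S)I_S(f)$, where
\begin{equation}\label{IS}
I_S(f)=e^k\int_{(\RR/2\pi\ZZ)^k}\ \prod_{j=1}^kf(\theta_j)e^{-\ii\ell\theta_j}\prod_{J\in S}g(w_J)\ \frac{d\theta_1\cdots d\theta_k}{(2\pi)^k}.
\end{equation}
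Write $\|t\|$ for the distance from $t$ to $2\pi\ZZ$. The factors satisfy
\begin{equation}\label{gbounds}
|g(w_J)|\le\frac1{\alpha-1}\quad\hbox{for thick $J$},\qquad|g(z_iz_j)|\le\frac{C}{\ell^{-1}+\|\theta_i+\theta_j\|}.
\end{equation}

\subsection{From marked trees to quadrangulations}
Choose $\eta\in(0,\pi/2)$ such that $f$ vanishes within distance $\eta$ of $\pi\ZZ$. Given $S$ and $(\theta_j)$, call a chord $\{i,j\}\in S$ {\em resonant} if $\|\theta_i+\theta_j\|<\eta/k$. Let $I_{S,R}(f)$ be the part of the integral (\ref{IS}) on which the set of resonant chords is $R$.

A {\em quadrangulation} is a set of non-crossing chords that contains all sides and cuts the polygon into quadrilaterals. Quadrangulations exist only for $k=2p$. Each has $p-1$ quadrilaterals and $3p-2$ chords, and each chord joins an odd index to an even one.

\begin{lemma}\label{lem_negligible}
Unless $R$ is a quadrangulation, $I_{S,R}(f)=O(\ell^{(k-3)/2}\log^k\ell)$.
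\end{lemma}

\begin{proof}
Suppose that $R$ has an odd cycle through $i$. The alternating sum of the quantities $\theta_j+\theta_{j'}$ along the cycle is $2\theta_i$. So $\|2\theta_i\|<\eta$ and $f(\theta_i)=0$. We may therefore assume that $R$ is bipartite.

By (\ref{gbounds}), the factors outside $R$ are bounded. Choose a spanning forest of $R$, and bound each of the $\ex(R)$ other chords of $R$ by $C\ell$. Integrating the forest leaf by leaf costs $O(\log\ell)$ per chord. Hence $I_{S,R}(f)=O(\ell^{\ex(R)}\log^k\ell)$.

Now $\ex(R)$ is the number of bounded faces of $R$. These are convex polygons, each with an even number of corners. Complete $R$ to a triangulation of the $k$-gon. Each face contains at least two of its $k-2$ triangles, so
\begin{equation}\label{faces}
\ex(R)\le(k-2)/2.
\end{equation}
Equality means that the faces are quadrilaterals and tile the polygon. In every other case $\ex(R)\le(k-3)/2$.
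\end{proof}

This proves Theorem~\ref{th_local} for odd $k$. From now on $k=2p$ with $p\ge2$, and $Q$ denotes a quadrangulation.

We first list the reduced trees $S\supseteq Q$. The reduced tree $Q$ is the dual tree of the quadrangulation. It has a node of degree $4$ for each quadrilateral, and the leaf $o_{j+1}$ for each side $\{j,j+1\}$. Any $S\supseteq Q$ contracts to this tree, and its marks are distinct leaves because it contains all sides. So $S$ is obtained by independently keeping each node of degree $4$, or splitting it into two nodes of degree $3$ in one of three ways.

For a quadrilateral $j_1<j_2<j_3<j_4$, the four edges at its node have labels $\{j_1,j_2\}$, $\{j_2,j_3\}$, $\{j_3,j_4\}$ and $\{j_4,j_1\}$. The label of a new edge is the symmetric difference of the two labels at either of its ends. The three splittings thus add, respectively,
\begin{equation}\label{three}
\{j_1,j_3\},\qquad\{j_2,j_4\},\qquad\{j_1,j_2,j_3,j_4\}.
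\end{equation}

Let $V_Q(\ell)$ be the number of ways to give the chords of $Q$ positive integer lengths whose sum at each corner of the polygon is $\ell$.

\begin{proposition}\label{prop_quad}
The limit $V_Q=\lim\ell^{1-p}V_Q(\ell)$ exists, and
$$
\ell^{1-p}\sum_{S\supseteq Q}\kappa(S)\,I_{S,Q}(f)\longrightarrow\gamma^{p-1}\,V_Q\int_{-\pi}^{\pi}f^k\,\frac{d\theta}{2\pi}.
$$
\end{proposition}

\begin{proof}
Put $\epsilon_j=(-1)^{j-1}$ and change variables to
$$
\theta_j=\epsilon_j(\theta+u_j/\ell),\qquad u_1=0,\quad u_2,\ldots,u_k\in(-\pi\ell,\pi\ell].
$$
The Jacobian is $\ell^{1-2p}$, and $\ell\sum\theta_j=\sum\epsilon_ju_j$. On the domain of $I_{S,Q}$ all sides are resonant, so $|u_j|<\eta\ell$ for every $j$. For a chord of $Q$ with $i$ odd and $j$ even we have $\theta_i+\theta_j=(u_i-u_j)/\ell$, which then lies in $(-\pi,\pi)$. Hence
$$
\frac{|g(z_iz_j)|}{\ell}\le\frac{C}{1+|u_i-u_j|},\qquad\frac{g(z_iz_j)}{\ell}\longrightarrow\frac1{2-\ii(u_i-u_j)}.
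$$
The $3p-2$ chords and the Jacobian together produce the factor $\ell^{p-1}$.

The factors from $S\setminus Q$ are bounded on the domain. So after division by $\ell^{p-1}$ the integrand is at most a constant times $\prod_{j=1}^kt_j$, where $t_j=(1+|u_j-u_{j+1}|)^{-1}$. This product is the geometric mean of the $k$ functions $\prod_{j\ne i}t_j^{k/(k-1)}$. Each of them is integrable in $(u_2,\ldots,u_k)$, so dominated convergence applies.

Fix $u$, and fix $\theta$ with $f(\theta)\ne0$. For large $\ell$ the chords of $Q$ are resonant. The chords of $S\setminus Q$ are not, since by (\ref{three}) they join indices of equal parity and $\|2\theta\|\ge2\eta$. So the point eventually lies in the domain, and
\begin{equation}\label{limitSQ}
\ell^{1-p}I_{S,Q}(f)\longrightarrow V'_Q\int_{-\pi}^{\pi}f(\theta)^k\prod_{J\in S\setminus Q}g(w_J^{\theta})\,\frac{d\theta}{2\pi}.
\end{equation}
Here $w_J^{\theta}$ is the value of $w_J$ at $z_j=e^{\ii\epsilon_j\theta}$, and
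$$
V'_Q=e^k\int_{\RR^{k-1}}e^{-\ii\sum\epsilon_ju_j}\prod_{\{i,j\}\in Q,\ i\ {\rm odd}}\frac1{2-\ii(u_i-u_j)}\ \frac{du}{(2\pi)^{k-1}}.
$$

To identify $V'_Q$, repeat the argument with $S=Q$ and $f\equiv1$. The vanishing of $f$ served only to exclude odd cycles and to handle $S\setminus Q$, and neither is needed now. So Lemma~\ref{lem_negligible} and (\ref{limitSQ}) give $\ell^{1-p}I_Q(1)\to V'_Q$. But $I_Q(1)$ is the coefficient of $(z_1\cdots z_k)^{\ell}$ in $\prod_{\{i,j\}\in Q}g(z_iz_j)$, which is $V_Q(\ell)$. Hence $V_Q$ exists and equals $V'_Q$.

Finally, multiply (\ref{limitSQ}) by $\kappa(S)$ and sum over $S\supseteq Q$. The sum factorizes over the quadrilaterals. By (\ref{three}), each contributes
$$
\kappa_4+\kappa_3^2\big[g(e^{2\ii\theta})+g(e^{-2\ii\theta})+g(1/\alpha)\big].
$$
Since $g(w)+g(1/w)=-1$, this does not depend on $\theta$, and it equals $\gamma$.
\end{proof}

\subsection{Summing over quadrangulations}
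By Lemma~\ref{lem_negligible} and Proposition~\ref{prop_quad}, Theorem~\ref{th_local} now follows from the next identity.

\begin{proposition}\label{prop_volume}
Summing over the quadrangulations of the $2p$-gon, $\sum_QV_Q=p^{p-1}/p!$.
\end{proposition}

\begin{proof}
We encode lengths by heights, as is usual for matchings of plane bipartite graphs~\cite{Pro}. The chords of $Q$ cut the disc into $p-1$ quadrilaterals and $k$ {\em caps}, one beyond each side. A chord $\{i,j\}$ with $i$ odd separates two regions. Call {\em upper} the one on the side of the arc $i,i+1,\ldots,j$, and {\em lower} the other. The regions are the nodes of a tree. So an assignment of lengths to the chords determines a unique height function on the regions, which is zero on the cap $\{k,1\}$ and rises from lower to upper by the length of each chord.

Turn around an odd corner $i$, from the cap $\{i-1,i\}$ to the cap $\{i,i+1\}$. Every chord at $i$ is then crossed upwards. At an even corner every chord is crossed downwards. So the lengths sum to $\ell$ at all corners if and only if the caps have heights alternately $0$ and $\ell$. It follows that $V_Q(\ell)$ counts the maps from the quadrilaterals to $\{1,\ldots,\ell-1\}$ that increase strictly from lower to upper across each diagonal. Therefore $V_Q$ is the volume of the set of such maps with values in $(0,1)$.

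Call the quadrilateral adjacent to $\{k,1\}$ the root. Let $V_Q^{>s}$ be the volume of the part of this set where the root has height above $s$. Define the formal series in $t$
$$
U(s)=1+\sum_{p\ge2}t^{p-1}\sum_QV_Q^{>s},\qquad0\le s\le1.
$$
Let the root have corners $1<j<j'<k$ and height $h$. Here $j$ is even and $j'$ is odd. Beyond the chords $\{1,j\}$, $\{j,j'\}$ and $\{j',k\}$ lie three arbitrary, possibly empty, quadrangulations. The roots of the first and third must be higher than $h$, so each contributes $U(h)$. The root of the second must be lower than $h$. Its first corner is even, so all its inequalities are reversed, and it contributes $U(1-h)$. Thus
$$
U(s)=1+t\int_s^1U(h)^2\,U(1-h)\,dh.
$$
Differentiation shows that $U(s)U(1-s)$ does not depend on $s$. As $U(1)=1$, its value is $y=U(0)$. Then $U'=-tyU$, whence $y=e^{ty}$. By Lagrange inversion, $ty=\sum_{p\ge1}p^{p-1}t^p/p!$.
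\end{proof}

\section{Conclusions}\label{sec:concl}
Path expansion makes a sparse random graph resemble a regular one at the top of its spectrum, but it amplifies irregularity in the bulk. That effect is measured by the single parameter $\gamma\ell$.

Several questions remain. For growing degree $\gamma\sim1/\alpha$, which suggests a crossover from the behaviour (\ref{regular}) to the Lambert law when $\ell$ is of order $\alpha$. Our estimates are not uniform in $\alpha$ and do not prove this. We also expect Theorem~\ref{th_degrees} to hold for logarithmic $\ell$. Finally, our results count eigenvalues, and leave open whether the corresponding eigenvectors are delocalized.

\begin{thebibliography}{99}
\bibitem{ABRS} E. Abbe, E. Boix, P. Ralli and C. Sandon, Graph powering and spectral robustness, arXiv:1809.04818.
\bibitem{AR} E. Abbe and P. Ralli, An Alon-Boppana theorem for powered graphs and generalized Ramanujan graphs, arXiv:2006.11248.
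\bibitem{AG} O. Arizmendi and T. Gaxiola, On the spectral distributions of distance-$k$ graph of free product graphs, arXiv:1601.04752.
\bibitem{BG} M. Bauer and O. Golinelli, Random incidence matrices: moments of the spectral density, {\em J. Stat. Phys.} 103 (2001).
\bibitem{Bha} R. Bhatia, {\em Matrix Analysis}, Springer, 1997.
\bibitem{Bol} B. Bollob\'as, A probabilistic proof of an asymptotic formula for the number of labelled regular graphs, {\em European J. Combin.} 1 (1980).
\bibitem{Bor} C. Bordenave, Sparse graphs and their Benjamini-Schramm limits: a spectral tour, arXiv:2510.10299.
\bibitem{BLM} C. Bordenave, M. Lelarge and L. Massouli\'e, Nonbacktracking spectrum of random graphs: community detection and nonregular Ramanujan graphs, {\em Ann. Probab.} 46 (2018).
\bibitem{DKMZ} A. Decelle, F. Krzakala, C. Moore and L. Zdeborov\'a, Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications, {\em Phys. Rev. E} 84 (2011).
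\bibitem{DH} K. Dykema and U. Haagerup, Invariant subspaces of the quasinilpotent DT-operator, {\em J. Funct. Anal.} 209 (2004).
\bibitem{KS} T. Kemp and R. Speicher, Strong Haagerup inequalities for free R-diagonal elements, {\em J. Funct. Anal.} 251 (2007).
\bibitem{Krz} F. Krzakala, C. Moore, E. Mossel, J. Neeman, A. Sly, L. Zdeborov\'a and P. Zhang, Spectral redemption in clustering sparse networks, {\em Proc. Natl. Acad. Sci.} 110 (2013).
\bibitem{Mas} L. Massouli\'e, Community detection thresholds and the weak Ramanujan property, {\em STOC} 2014, arXiv:1311.3085.
\bibitem{McK} T. McKenzie, An Alon-Boppana bound for the non-backtracking operator, arXiv:2609.17529.
\bibitem{MNS} E. Mossel, J. Neeman and A. Sly, A proof of the block model threshold conjecture, {\em Combinatorica} 38 (2018).
\bibitem{Pro} J. Propp, Lattice structure for orientations of graphs, arXiv:math/0209005.
\bibitem{SKZ} A. Saade, F. Krzakala and L. Zdeborov\'a, Spectral density of the non-backtracking operator, arXiv:1404.7787.
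\bibitem{SV} M. de Sainte-Catherine and G. Viennot, Combinatorial interpretation of integrals of products of Hermite, Laguerre and Tchebycheff polynomials, Lecture Notes in Math. 1171, Springer, 1985.
\bibitem{SY} N. Sakuma and H. Yoshida, New limit theorems related to free multiplicative convolution, arXiv:1103.6156.
\bibitem{SS} C. Semple and M. Steel, {\em Phylogenetics}, Oxford University Press, 2003.
\bibitem{SM} L. Stephan and L. Massouli\'e, Robustness of spectral methods for community detection, {\em COLT} 2019, arXiv:1811.05808.
\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lem_nu}}
Differentiating (\ref{phipsi}) gives
$$
2\pi\psi'(v)=-v\phi'(v)/\phi(v)=(1-v\cot v)^2+v^2.
$$
This proves the monotonicity of $\phi$ and $\psi$. Integration by parts then gives
$$
\int x^{2p}d\nu=2\int_0^{\pi}\phi^p\psi'\,dv=\frac1{\pi p}\int_0^{\pi}\phi^p\,dv.
$$
By the residue theorem, $p^p/p!=\frac1{2\pi\ii}\oint(e^w/w)^p\,dw/w$. The integrand decays exponentially as $\operatorname{Re}w\to-\infty$, so we may deform the contour to the curve $w=ve^{\ii v}/\sin v$, $-\pi<v<\pi$. On this curve $e^w/w=\phi(|v|)$ and $dw/w=\ii\,dv+d\log(v/\sin v)$. The last term integrates to zero by symmetry. Hence $\frac1\pi\int_0^{\pi}\phi^p\,dv=p^p/p!$, as required. \qed

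\section{Proof of Lemma~\ref{lem_shapes}}
Call a node of $H$ essential if it is an endpoint of one of the $k$ paths or has degree at least $3$. Every leaf is an endpoint, and $\sum_u(\deg u-2)=2q-2$. So there are at most $4k+2q$ essential nodes. The graph $H$ is a subdivision of a connected multigraph on these nodes, which has at most $4k+3q$ edges.

To describe $H$ together with the endpoints, we give the number of essential nodes, the two ends and the length of each edge of the multigraph, and the positions of the $2k$ endpoints. These are $O(k+q)$ integers, each at most $k(2\ell+1)$. The edge sets of two self-avoiding paths with the same endpoints differ by an element of the cycle space. So there are at most $2^q$ choices for each path. Multiplying these counts proves the lemma. \qed

\section{Proof of Theorem~\ref{th_scales}}
Let $Y$ and $Y_m$ be as in Section~\ref{sec:global}. Write $s_1\ge s_2\ge\cdots$ for singular values.

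\medskip\noindent{\em Part (i).}
Fix $\epsilon>0$. By Theorem~\ref{th_general}, with high probability $Y$ has $O(n/\ell)$ eigenvalues of modulus above $\epsilon\sqrt{\gamma\ell}$. The squares of the others sum to $n(\int_{|x|\le\epsilon}x^2d\nu+o(1))$, and the integral tends to $0$ with $\epsilon$. Since $\alpha^{-\ell/2}|\lambda_{i+4\ell}|\le s_i(Y)$, the first claim follows. Taking $r=n/\sqrt{\ell}$ gives the second.

\medskip\noindent{\em Part (ii).}
We show that a large fixed length already gains a constant factor, and then iterate. Put $\|X\|_q=(n^{-1}\sum_is_i(X)^q)^{1/q}$.

{\em Step 1: there are constants $\zeta_m\to0$ such that, for each fixed $m$, $\|Y_m\|_{3/2}\le\zeta_m$ with high probability.} For any matrices having tree moments with $N=n$ and $\gamma>0$, splitting the spectrum at $\epsilon\sqrt{\gamma\ell}$ gives
$$
\|Y_{\ell}\|_{3/2}^{3/2}\le\Big(\int_{|x|\le\epsilon}x^2d\nu_{Y_\ell}\Big)^{3/4}+(\epsilon^2\gamma\ell)^{-1/4}\int x^2d\nu_{Y_\ell}.
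$$
So $\|Y_{\ell}\|_{3/2}\to0$ by Theorem~\ref{th_general}.

Now suppose that for some $\zeta>0$ and infinitely many $m$, the probability that $\|Y_m\|_{3/2}>\zeta$ does not tend to zero with $n$. For each such $m$, Proposition~\ref{prop_trace} lets us choose an $n$ and a realization with two properties: $\|Y_m\|_{3/2}>\zeta$, and all normalized traces with $2\le k\le m$ and $1\le m_j\le2m$ are within $e^{-m}$ of $M$. This deterministic sequence has tree moments with $\ell=m$, which contradicts the previous paragraph. Since also $\|Y_m\|_{3/2}\le\|Y_m\|_2\to1$ for every fixed $m$, Step 1 follows.

{\em Step 2: passage to non-backtracking walks.} Let $W^{(m)}_{ij}$ count the non-backtracking walks of length $m$ from $i$ to $j$. Suppose that row $i$ of $W^{(m)}-B^{(m)}$ is non-zero. Then some self-avoiding path from $i$, of length less than $m$, has an extra edge from its last node to an earlier one. This has probability $O(m\alpha^m/n)$. Since $c\log\alpha<1$, we get
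\begin{equation}\label{rankW}
\operatorname{rank}(W^{(\ell)}-B^{(\ell)})=o(n)\quad\hbox{in probability.}
\end{equation}

For fixed $m$, with high probability there are at most $\log n$ such rows and all degrees are at most $\log n$. The absolute row sums of $W^{(s)}$, $B^{(s)}$ and $\Delta^{(s)}$ for $s\le m$ are then polylogarithmic. Hence $\|W^{(m)}-B^{(m)}\|_2\to0$. Moreover $\|\bar A\|_F=O(1)$, so (\ref{expansion}) and the bound on $\Gamma^s$ give $\|B^{(m)}-\Delta^{(m)}\|_2\to0$. After a slight increase of $\zeta_m$, Step 1 therefore also holds for $\alpha^{-m/2}W^{(m)}$.

{\em Step 3: iteration.} Let $D$ be the diagonal matrix of degrees. Define $P_{-1}=0$, $P_0=I$ and $P_{m+1}=AP_m+(I-D)P_{m-1}$. The matrices $W^{(m)}$ obey the same recursion for $m\ge2$, with $W^{(1)}=A$ and $W^{(2)}=A^2-D$. Hence $W^{(m)}=P_m-P_{m-2}$ for $m\ge1$. By induction, the companion matrix $K$ of this recursion (compare~\cite{Krz}) satisfies
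$$
K=\begin{pmatrix}A&I-D\\ I&0\end{pmatrix},\qquad K^m=\begin{pmatrix}P_m&P_{m-1}(I-D)\\ P_{m-1}&P_{m-2}(I-D)\end{pmatrix}.
$$
By Step 2, with high probability $\alpha^{-m/2}\|P_m\|_{3/2}\le\sum_{0\le j\le m/2}\alpha^{-j}\zeta_{m-2j}$. This bound tends to $0$ as $m\to\infty$. Also $\|I-D\|_3$ and $\|K\|_1$ are bounded by a constant with high probability.

Put $r=\lceil\epsilon n/3\rceil$, where we may assume $\epsilon<1$. By H\"older's inequality for Schatten norms, we can fix $m$ such that, with high probability,
$$
\sum_is_i(K^m)\le\alpha^{m/2}\,r/e.
$$
Let $G(X)=(s_1(X)\cdots s_r(X))^{1/r}$. This function is submultiplicative, since $G(X)^r$ is the operator norm of the $r$-th exterior power of $X$. The inequality of arithmetic and geometric means gives $G(K^m)\le\alpha^{m/2}/e$ and $G(K)=O(1)$. So for $t\in\{\ell-2,\ell\}$,
$$
s_r(P_t)\le s_r(K^t)\le G(K^t)=O(\alpha^{\ell/2}e^{-\ell/m}).
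$$
The same bound follows for $s_{2r-1}(W^{(\ell)})\le s_r(P_{\ell})+s_r(P_{\ell-2})$. With (\ref{rankW}), this proves (ii) for $\delta=1/(2m\log\alpha)$.

\medskip\noindent{\em Part (iii).}
Let $k\ge6$ be even. We evaluate $M(\ell,\ldots,\ell)$ from (\ref{genfun}), with $\kappa\equiv1$.

Marked trees without thick labels have weight $1$. They correspond to the multisets of non-crossing chords with degree $\ell$ at every corner. Equivalently, they correspond to the non-crossing pairings of $k$ consecutive blocks of $\ell$ points that have no pair inside a block. By~\cite{SV}, the number of these pairings is the Chebyshev integral
$$
\frac2\pi\int_0^{\pi}\Big(\frac{\sin(\ell+1)\theta}{\sin\theta}\Big)^k\sin^2\theta\,d\theta\ \sim\ \ell^{k-3}\,\frac4\pi\int_0^{\infty}\Big(\frac{\sin u}u\Big)^ku^2\,du.
$$
The asymptotic form follows by symmetry about $\pi/2$, the substitution $u=(\ell+1)\theta$, and dominated convergence.

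Next let $S$ be a reduced tree with a thick label, and let $H$ be its graph of chords. Once the thick lengths are fixed, the chord lengths lie in $[1,\ell]$ and solve a linear system whose matrix is the unsigned incidence matrix of $H$. The nullity of this matrix is $\ex(H)$ minus the number of non-bipartite components of $H$. Since $|S|\le2k-3$, the graph $H$ is not a triangulation, so $\ex(H)\le k-3$. If $H$ is not bipartite, the nullity is thus at most $k-4$. If $H$ is bipartite, it is at most $(k-2)/2\le k-4$ by (\ref{faces}). So there are $O(\ell^{k-4})$ solutions. The weights are geometrically summable over the thick lengths, and $S$ contributes $O(\ell^{k-4})$.

Put $t_i=\lambda_i(Y_{\ell})^2/\ell^2$. By (\ref{treemom}), every moment of the finite measure $\ell^3n^{-1}\sum_it_i^3\delta_{t_i}$ converges in probability to the corresponding moment of $t^3\mu(dt)$. Here $\mu$ is the image of $(4/\pi)u^2du$ on $(0,\infty)$ under $u\mapsto(\sin u/u)^2$. The limit is compactly supported and has no atoms. This proves (iii) with $Y_{\ell}$ in place of $\alpha^{-\ell/2}B^{(\ell)}$.

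By the Hoffman--Wielandt inequality, at most $\|Y-Y_{\ell}\|_F^2=o(n/\ell^3)$ ordered eigenvalues of $Y$ differ from those of $Y_{\ell}$ by more than $1$. The perturbation of rank $4\ell$ is negligible as well. Since the limit in (iii) is continuous in $y$, the claim follows. \qed

\section{Proof of Theorem~\ref{th_degrees}}
Let $X$ have law $\PP(X=j-1)=j\PP(\xi=j)/\alpha$. Then
$$
\EE X=\alpha\kappa_3=\alpha-1+\Var(\xi)/\alpha>0,\qquad\EE X(X-1)=\alpha^2\kappa_4.
$$
Substituting in (\ref{gamma}) gives
$$
\alpha^2\gamma=\Var(X)-\EE X+\frac{(\EE X)^2}{\alpha-1}=\Var(X)+\frac{\EE X\cdot\Var(\xi)}{\alpha(\alpha-1)}.
$$
This is non-negative, and it vanishes exactly when $\xi$ is constant.

By Theorem~\ref{th_general}, it remains to show that the matrices $Y_m=\alpha^{-m/2}B^{(m)}$ have tree moments with $N=nd/\alpha$ and the weights (\ref{kappa}). We may work in the pairing model, since for bounded degrees it yields a simple graph with probability bounded away from zero~\cite{Bol}.

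The entry $(B^{(m_1)}\cdots B^{(m_k)})_{ii}$ depends only on the ball of radius $2k\ell$ around $i$. As $\ell=o(\log n)$, both the entry and the size of the ball are at most $n^{o(1)}$. Explore the balls around two independent uniform nodes, one half-edge at a time. With failure probability $n^{-1+o(1)}$, this couples them with two independent branching trees, in which the root has degree law $(p_j)$ and all other nodes have offspring law $\xi$.

In such a tree, the entry at the root is a sum over the marked trees $T$ in (\ref{defM}). The term of $T$ is the number of embeddings of $T$ that send $o_1$ to the root. The $j$-th factorial moment of the root degree is $d\alpha^{j-1}\kappa_j$, and the $(j-1)$-th factorial moment of $\xi$ is $\alpha^{j-1}\kappa_j$. So the expected number of embeddings is
$$
d\prod_{u\in T}\alpha^{\deg u-1}\kappa_{\deg u}=\frac d\alpha\,\kappa(T)\,\alpha^{|E(T)|}.
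$$
Comparing first and second moments, we obtain
$$
\EE\Big(\frac1N\Tr(Y_{m_1}\cdots Y_{m_k})-M(m_1,\ldots,m_k)\Big)^2\le n^{-1+o(1)}
$$
uniformly in $\ell/2\le m_j\le2\ell$. A union bound gives (\ref{treemom}). \qed
\end{document}
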